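\documentclass[final,5p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}
\biboptions{round,semicolon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Coefficientwise Positivity of Companion Lyapunov Solutions and
Hidden Convexity of Bounded-Gain Linear Quadratic Design under Sign
Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lyapunov equation with a Hurwitz companion matrix and semidefinite
forcing is known to have an entrywise nonnegative solution. We show
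that for nonnegative diagonal forcing each entry is a Laurent
polynomial with nonnegative coefficients in the Routh parameters, and
we use this to solve a nonconvex design problem. Take a single-input
plant in companion coordinates, upper bounds on the feedback gains,
and any number of quadratic costs. Suppose that every initial-state
covariance is entrywise nonnegative and that every frequency weight is
a polynomial in $\omega^2$ with nonnegative coefficients. Then the
optimal choice of a stabilizing gain is exactly a geometric program.
Its local minima are global and, under a nondegeneracy condition, it
can be solved to any accuracy in polynomial time. In a second set of
coordinates, the cost is convex for all diagonal covariances if and
only if the weight has a convex Bode plot. If the covariance may have
negative entries, the optimum is NP-hard to approximate within any
constant factor, even for a chain of integrators.
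\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Let $A$ be a real Hurwitz matrix in companion form and let $Q\succeq0$.
Every entry of the solution of
\begin{equation}
  XA+A^{\T}X=-Q
  \label{eq:lyapunov}
\end{equation}
is then nonnegative. This was conjectured by L.~Fortuna, proved for
real spectra by \citet{Ferrante}, and proved in general by
\citet{WCC}. As Ferrante reports, the question came from the linear
quadratic regulator (LQR), whose gains in companion coordinates are
nonnegative as a result. These theorems describe one closed loop at a
time. Here we ask how the entries of $X$ vary with the closed loop,
and what this implies for design.

The design problem we have in mind is the LQR with bounded gains and
with several quadratic specifications. With one cost and no bounds,
the LQR is nonconvex in the gain, but under standard assumptions its
stationary points are optimal \citep{Fazel,Mohammadi}. This is
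explained by a convex reformulation whose variables are a Lyapunov
matrix and its product with the gain; see \citet{Zheng}. In those
variables, gain bounds and specifications with different disturbances
are imposed through sufficient conditions, such as a common Lyapunov
matrix \citep{Scherer}. Some restriction is unavoidable, since
stabilization by bounded multi-input state feedback is NP-hard
\citep{Blondel}. For positive systems, many constrained design problems
are geometric programs \citep{Ogura}. That theory does not apply here,
because a Hurwitz companion matrix of order at least two is never
Metzler.

Our first result is that companion systems nevertheless have the same
algebraic structure. In the Routh parameters of the closed loop, the
entries of $X$ for nonnegative diagonal forcing are positive
\emph{term by term}. Under two sign conditions, one on the covariance
of the initial state and one on the weight, the design problem is
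therefore a geometric program. The reformulation is exact, holds in
every order, and covers all stabilizing gains. It gives global
optimality of local minima and, under a nondegeneracy condition, a
polynomial-time algorithm. We know of no earlier result of this kind
for arbitrary order, even for a chain of integrators with identity
weights.

We then examine the two sign conditions. For diagonal covariances,
the condition on the weight can be relaxed to convexity of its Bode
plot by using the Hermite--Biehler frequencies as coordinates. In those
coordinates the relaxed condition is also necessary. The condition on
the covariance cannot be dropped unless $\mathrm{P}=\mathrm{NP}$:
without it, the optimum is hard to approximate even for a chain of
integrators. The entrywise order in Fortuna's conjecture thus
separates a tractable class of design problems from an intractable one.

The results concern a single input. The gain bounds are in general
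one-sided, although two-sided and norm bounds are covered for the
plants of Section~\ref{sec:physical}. Our positivity theorem
strengthens that of \citet{WCC} for diagonal $Q$ only.

Several ingredients are classical. The energy identity in
Lemma~\ref{lem:energy} is the Lyapunov function of the Schwarz form
\citep{Schwarz,Parks}, and the evaluation of quadratic integrals by
Routh's algorithm is described by \citet{Astrom}. For the last diagonal
entry of $X$, termwise positivity is essentially the positivity of
moments as polynomials in continued-fraction coefficients
\citep{Flajolet}. The two-variable notation is that of
\citet{Willems}. The step that reaches all entries, and also the
control cost, is the sign rule of Lemma~\ref{lem:remainder}.

The results are stated in Section~\ref{sec:problem}.
Sections~\ref{sec:remainders} and~\ref{sec:convexity} prove positivity
and convexity, and Section~\ref{sec:hardness} proves hardness.
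Section~\ref{sec:physical} treats tridiagonal plants in their own
coordinates and a class of output-feedback problems.

\paragraph{Notation}
We write $\succeq$ for the Loewner order and $\geq$ for the entrywise
order, and $\partial=d/dt$. In companion coordinates, indices start at
zero, and a polynomial of degree less than $n$ is identified with its
coefficient vector in $\mathbb{R}^n$. A \emph{posynomial} is a finite,
possibly empty, sum of terms $c\,r_1^{e_1}\cdots r_n^{e_n}$ with $c>0$.
A nonzero posynomial and its logarithm are convex functions of
$\log r$. A \emph{geometric program} minimizes a posynomial subject to
upper bounds on posynomials \citep{Boyd}.

\section{Design problem and main results}
\label{sec:problem}

Let $p(s)=s^n+p_{n-1}s^{n-1}+\cdots+p_0$ be any real polynomial with
$n\geq2$, and consider the plant
\[
  p(\partial)y=u,\qquad x=(y,\dot y,\ldots,y^{(n-1)})^{\T}.
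\]
Every controllable single-input system has this form in suitable
coordinates. Under $u=-k^{\T}x$, the state matrix is the companion
matrix of
\[
  a(s)=s^n+\sum_{j=0}^{n-1}a_js^j,\qquad a_j=p_j+k_j.
\]
A \emph{specification} consists of a weight $M\succeq0$ of order $n+1$
and a covariance $W\succeq0$ of the initial state. For a stabilizing
$k$, put $\bar x=(y,\ldots,y^{(n)})^{\T}$ and define the symmetric
matrix $X$ and the cost $J$ by
\[
  x(0)^{\T}Xx(0)=\int_0^\infty\bar x^{\T}M\bar x\,dt,
  \qquad J(k)=\tr(WX).
\]
Since $u=p(\partial)y$, this includes the integrand $x^{\T}Qx+\rho u^2$,
for which $X$ solves \eqref{eq:lyapunov} with forcing $Q+\rho kk^{\T}$.
Given specifications with costs $J_0,\ldots,J_N$, where $N\geq0$, the
design problem is
\begin{equation}
  \begin{aligned}
    &\text{minimize } J_0(k)\text{ over stabilizing }k\\
    &\text{subject to } k\leq\bar k,\quad
      J_i(k)\leq\gamma_i\quad(1\leq i\leq N).
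  \end{aligned}
  \label{eq:design}
\end{equation}
The \emph{frequency weight} of a specification is the polynomial
\[
  \Phi(\omega^2):=\sum_{i,j=0}^nM_{ij}(\ii\omega)^i(-\ii\omega)^j
  =\sum_{j=0}^n\phi_j\omega^{2j}.
\]
We call the specification \emph{positive} if
\begin{equation}
  W\geq0\qquad\text{and}\qquad\phi_0,\ldots,\phi_n\geq0.
  \label{eq:signs}
\end{equation}

\begin{remark}
\label{rem:scope}
The first condition holds for $W=I$ and for white noise entering with
the control. The second is preserved under sums of weights. It holds
for the integrand $(q(\partial)y)^2$ if every zero $\lambda$ of the real
polynomial $q$ satisfies
$|\operatorname{Im}\lambda|\leq|\operatorname{Re}\lambda|$. Indeed,
$|q(\ii\omega)|^2$ is, up to a positive constant, a product of factors
$\omega^2+\lambda^2$ with $\lambda$ real and
$\omega^4+2\operatorname{Re}(\lambda^2)\omega^2+|\lambda|^4$.
For $x^{\T}Qx+\rho u^2$ with diagonal $Q\succ0$, it therefore holds for
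all $\rho\geq0$ if the poles, stable or not, lie in this double sector.
It holds for every plant if $\rho$ is small enough. Finally, stability
forces $k_j>-p_j$. Thus $k_j\leq\bar k_j$ is equivalent to
$|k_j|\leq\bar k_j$ whenever $\bar k_j\geq p_j$.
\end{remark}

For $r=(r_1,\ldots,r_n)$, set $d_n=d_{n-1}=1$ and
\begin{equation}
  d_{m-1}(s)=s\,d_m(s)+r_{m+1}d_{m+1}(s),\quad 0\leq m\leq n-1.
  \label{eq:routh}
\end{equation}
For $m\leq n-1$, the polynomial $d_m$ is monic of degree $n-1-m$. We use
the Routh--Hurwitz theorem in the following form
\citep{Schwarz,Parks}. The map $r\mapsto a=d_{-1}$ is a bijection from
$(0,\infty)^n$ onto the real monic Hurwitz polynomials of degree $n$,
with inverse
\begin{equation}
  r_{n+1-i}=\frac{\Delta_i\Delta_{i-3}}{\Delta_{i-1}\Delta_{i-2}},
  \qquad 1\leq i\leq n.
  \label{eq:inverse}
\end{equation}
Here $\Delta_1,\ldots,\Delta_n$ are the Hurwitz determinants, and
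$\Delta_i=1$ for $i\leq0$. In particular, the map is a diffeomorphism.
We call $r$ the \emph{Routh parameters} of $a$.

\begin{theorem}
\label{thm:positive}
For $0\leq j\leq n$, let $X^{(j)}$ be the matrix $X$ for the integrand
$(y^{(j)})^2$. Every entry of $2r_1\cdots r_nX^{(j)}$ is a polynomial in
$r$ with nonnegative integer coefficients. For any weight $M$,
\begin{equation}
  X=\sum_{j=0}^n\phi_jX^{(j)}-L,
  \label{eq:reduction}
\end{equation}
where the matrix $L$ depends on $M$ only.
\end{theorem}

\begin{theorem}
\label{thm:design}
Suppose that all specifications in \eqref{eq:design} are positive.
\begin{enumerate}
\item[(a)] Problem \eqref{eq:design} is a geometric program in $r$.
In the gain $k$, every local minimizer and every Karush--Kuhn--Tucker
point is a global minimizer. If the objective has $\phi_0>0$ and its
covariance has a positive diagonal, there is at most one minimizer.
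\item[(b)] Let the data be rational, and let the objective have
$\phi_0>0$ and $W_{n-1,n-1}>0$. Given rationals $\gamma_0$ and
$\varepsilon\in(0,1)$, one can either conclude correctly that no
feasible gain has $J_0\leq\gamma_0$, or find a rational stabilizing
$k\leq\bar k$ with
\[
  J_i(k)\leq\gamma_i+\varepsilon,\qquad 0\leq i\leq N,
\]
in time polynomial in the input length and $\log(1/\varepsilon)$.
If $N=0$ and the problem is feasible, a feasible gain within
$\varepsilon$ of the optimal cost can be found in such time.
\end{enumerate}
\end{theorem}

For the second set of coordinates, write $a=f+g$, where $f$ collects the
terms whose degree has the parity of $n$, and put $\sigma=a_{n-1}$.
By the Hermite--Biehler theorem \citep[Ch.~XV]{Gantmacher}, $a$ is
Hurwitz if and only if $\sigma>0$ and there are
$0=\omega_0<\omega_1<\cdots<\omega_{n-1}$ such that
\begin{equation}
  f(s)g(s)=\sigma s\prod_{m=1}^{n-1}(s^2+\omega_m^2),
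  \label{eq:HB}
\end{equation}
where $\pm\ii\omega_m$ are zeros of $f$ when $n-m$ is odd and of $g$
when $n-m$ is even. The \emph{frequency coordinates}
$(\log\sigma,\log\omega_1,\ldots,\log\omega_{n-1})$ thus identify the
stabilizing gains with an open convex cone. We say that $\Phi$ has a
\emph{convex Bode plot} if $\Phi>0$ on $(0,\infty)$ and
$\xi\mapsto\log\Phi(e^\xi)$ is convex.

\begin{theorem}
\label{thm:bode}
Each $k_j$ is convex in the frequency coordinates. For a nonzero weight
$M\succeq0$, the cost $J$ is convex in these coordinates for every
diagonal $W\succeq0$ if and only if $\Phi$ has a convex Bode plot.
Hence, if every specification has a diagonal covariance and a convex
Bode plot, all local minimizers of \eqref{eq:design} are global.
\end{theorem}

The last main result concerns the condition $W\geq0$.

\begin{theorem}
\label{thm:hard}
Fix an integer $C\geq1$. Consider \eqref{eq:design} with $N=0$, the plant
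$y^{(n)}=u$, and the integrand $y^2$. Given $n$ and rational
$W\succeq0$, $\bar k>0$ and $\gamma\geq1$, it is NP-hard to distinguish
an optimal value at most $\gamma$ from one greater than $C\gamma$.
This remains true when $W_{n-1,n-1}>0$.
\end{theorem}

\section{Routh remainders: a recursion without subtraction}
\label{sec:remainders}

Throughout this section, $a$ is Hurwitz with Routh parameters $r$, and
\[
  \nu_m:=\frac{1}{2r_{m+1}\cdots r_n},\qquad 0\leq m\leq n.
\]
Thus $\nu_n=1/2$ and $r_{m+1}\nu_m=\nu_{m+1}$.

\begin{lemma}
\label{lem:energy}
Every real solution of $a(\partial)y=0$ satisfies
\[
  \int_0^\infty y^2\,dt
  =\sum_{m=0}^{n-1}\nu_m\bigl[(d_m(\partial)y)(0)\bigr]^2.
\]
\end{lemma}

\begin{proof}
Put $y_m=d_m(\partial)y$. Then $y_{-1}=0$ and $y_{n-1}=y_n=y$, while
\eqref{eq:routh} gives $\dot y_m=y_{m-1}-r_{m+1}y_{m+1}$. Hence
\[
  \frac{d}{dt}\sum_{m=0}^{n-1}\nu_my_m^2
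  =2\sum_{m=0}^{n-1}(\nu_my_{m-1}y_m-\nu_{m+1}y_my_{m+1}).
\]
The right-hand side telescopes to $-y^2$. Integration over
$[0,\infty)$ gives the claim.
\end{proof}

To apply this identity to $y^{(j)}$, we must reduce $s^jd_m$ modulo $a$.
Long division produces terms of both signs. The next lemma shows that
the terms which survive all have the same sign. For $0\leq j\leq n$,
define $U_{j,-1}=0$ and
\begin{equation}
  U_{j,m}=
  \begin{cases}
    s^jd_m, & j\leq m\leq n,\\
    U_{j-1,m-1}+r_{m+1}U_{j-1,m+1}, & 0\leq m<j.
  \end{cases}
  \label{eq:U}
\end{equation}

\begin{lemma}
\label{lem:remainder}
For $0\leq j\leq n$ and $0\leq m\leq n-1$, the remainder of $s^jd_m$
modulo $a$ is $U_{j,m}$ or $-U_{j,m}$. The coefficients of $U_{j,m}$ are
polynomials in $r$ of degree at most $2n$ with nonnegative integer
coefficients.
\end{lemma}

\begin{proof}
Let $\epsilon_h=1$ for $h\leq0$ and $\epsilon_h=-\epsilon_{h-2}$ for
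$h\geq1$. We show by induction on $j$ that
\[
  s^jd_m\equiv\epsilon_{j-m}U_{j,m}\pmod a,\qquad -1\leq m\leq n.
\]
For $m\geq j$ this is the definition, and for $m=-1$ it holds because
$d_{-1}=a$. These two cases cover $j=0$. For $0\leq m<j$,
\eqref{eq:routh} and the induction hypothesis give
\begin{align*}
  s^jd_m&=s^{j-1}d_{m-1}-r_{m+1}s^{j-1}d_{m+1}\\
  &\equiv\epsilon_{j-m}U_{j-1,m-1}
     -\epsilon_{j-m-2}\,r_{m+1}U_{j-1,m+1}\\
  &=\epsilon_{j-m}U_{j,m}.
\end{align*}
Every polynomial in the first line of \eqref{eq:U} has degree less than
$n$, except $U_{n,n}$, which the second line never uses. Hence
$\deg U_{j,m}<n$ for $m\leq n-1$, and $\epsilon_{j-m}U_{j,m}$ is the
remainder. The last assertion holds because \eqref{eq:routh} and
\eqref{eq:U} contain no subtraction and each has depth at most $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
The derivative $y^{(j)}$ solves the same equation as $y$, and
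$d_m(\partial)y^{(j)}=\pm U_{j,m}^{\T}x$ by Lemma~\ref{lem:remainder}.
Lemma~\ref{lem:energy} therefore gives
\begin{equation}
  X^{(j)}=\frac{1}{2r_1\cdots r_n}
  \sum_{m=0}^{n-1}r_1\cdots r_m\,U_{j,m}U_{j,m}^{\T},
  \label{eq:formula}
\end{equation}
which proves the first assertion.

For a symmetric matrix $M$, write $M(s,w)=\sum M_{ij}s^iw^j$. The
polynomial $M(s,w)-\sum_j\phi_j(sw)^j$ vanishes at $w=-s$. It thus equals
$(s+w)L(s,w)$ for a symmetric $L$ of order $n$. Multiplication by $s+w$
corresponds to differentiation of the quadratic form, so
\[
  \bar x^{\T}M\bar x=\sum_j\phi_j(y^{(j)})^2+\frac{d}{dt}\,x^{\T}Lx.
\]
Integration gives \eqref{eq:reduction}.
\end{proof}

\begin{example}
For the triple integrator, the stabilizing set
$\{k>0:k_0<k_1k_2\}$ is not convex. Here
$k=(r_1r_3,\;r_1+r_2,\;r_3)^{\T}$, and \eqref{eq:formula} gives
\[
  2\tr X^{(0)}=\frac1{r_3}+\frac{1+r_3^2}{r_2r_3}
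  +\frac{1+r_2^2+r_3^2}{r_1r_2r_3}.
\]
The gains and the cost are convex in $\log r$, which ranges over all of
$\mathbb{R}^3$.
\end{example}

\section{Proof of the convexity results}
\label{sec:convexity}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
(a) By \eqref{eq:routh}, each $a_j$ with $j<n$ is a polynomial in $r$
with nonnegative coefficients and no constant term. By
Theorem~\ref{thm:positive} and \eqref{eq:signs}, each $J_i$ is a
posynomial $F_i(r)$ plus a constant. Stability is equivalent to $r>0$.
Thus \eqref{eq:design} is a geometric program, and it is a smooth convex
program in $\xi=\log r$. Local minimizers and Karush--Kuhn--Tucker
points are preserved by the diffeomorphism $k\mapsto\xi$, and both are
optimal in a convex program.

Since $d_m$ is monic, $F_0$ contains the terms
\begin{equation}
  \phi_0W_{n-1-m,\,n-1-m}\,\nu_m,\qquad 0\leq m\leq n-1.
  \label{eq:terms}
\end{equation}
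Their exponent vectors are linearly independent. If all their
coefficients are positive, then $F_0$ is strictly convex in $\xi$, and
there is at most one minimizer.

(b) Add the constraint $J_0\leq\gamma_0$. Every constraint then reads
$F(r)\leq\beta$, with $F$ a posynomial and $\beta$ rational. Constraints
with $F=0$ are checked and discarded. If $\beta\leq0$ in a remaining
constraint, there is no solution. Otherwise, set
\[
  h(\xi):=\max\,\log\bigl(F(e^\xi)/\beta\bigr),
\]
where the maximum is over the constraints. The function $h$ is convex.
By Lemma~\ref{lem:remainder} and \eqref{eq:formula}, all exponent vectors
have $\ell_1$ norm at most $5n$, so $h$ is $5n$-Lipschitz in the maximum
norm. Formulas \eqref{eq:routh}, \eqref{eq:U} and \eqref{eq:formula} use
polynomially many sums, products and quotients of nonnegative numbers.
Carried out on logarithms, they evaluate $h$ to any precision in
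polynomial time.

The constraints on
\[
  a_{n-1}=r_n,\qquad a_{n-2}=r_1+\cdots+r_{n-1}
\]
bound each $r_m$ from above. The term $m=0$ of \eqref{eq:terms} bounds
$r_1\cdots r_n$ from below. Hence $\{h\leq0\}$ lies in a computable cube
$\|\xi\|_\infty\leq\Lambda$, with $\Lambda$ polynomial in the input
length.

Let $\eta>0$. The ellipsoid method minimizes a convex function, given by
an evaluation oracle, over a cube to accuracy $\eta$ in oracle-polynomial
time \citep[Section~4.3]{GLS}. We obtain a rational $\xi$ such that
$h(\xi)$ exceeds the minimum over the cube by at most $\eta$. Evaluate
$h(\xi)$ to within $\eta$. If the result exceeds $2\eta$, the minimum is
positive and there is no solution. Otherwise $h(\xi)\leq3\eta$, and we
choose a rational $r$ with
\[
  \xi_m-4\eta\leq\log r_m\leq\xi_m-3\eta,\qquad 1\leq m\leq n.
\]
The corresponding gain is rational and stabilizing. As $a_j$ has no
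constant term, $a_j(r)\leq e^{-3\eta}a_j(e^\xi)$, and so $k\leq\bar k$.
Each cost constraint satisfies $F(r)\leq\beta e^{(20n+3)\eta}$. This is at
most $\beta+\varepsilon$ for an $\eta$ of polynomial bit length.

If $N=0$, feasibility requires $p_j+\bar k_j>0$ for all $j$. In that case
$a=(s+\tau)^n$ is feasible for
$\tau=2^{-n}\min\{1,\min_j(p_j+\bar k_j)\}$. Bisection on $\gamma_0$
between zero and the cost of this gain proves the last assertion.
\end{proof}

The proof of Theorem~\ref{thm:bode} uses a second expansion of $X$. Let
$h_m=f$ if $n-m$ is odd and $h_m=g$ otherwise, and put
\[
  c_m:=\frac{\Phi(\omega_m^2)}
  {2\sigma\prod_{l\neq m}|\omega_l^2-\omega_m^2|},
\]
where $l$ and $m$ range over $0,\ldots,n-1$.

\begin{lemma}
\label{lem:frequency}
If $i+j$ is even, then $(X+L)_{ij}$ is the coefficient of $s^iw^j$ in
\begin{equation}
  \frac{\phi_n}{2\sigma}g(s)g(w)
  +\sum_{m=0}^{n-1}c_m
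  \frac{(sw+\omega_m^2)\,h_m(s)h_m(w)}{(s^2+\omega_m^2)(w^2+\omega_m^2)}.
  \label{eq:frequency}
\end{equation}
\end{lemma}

\begin{proof}
Let $K=X+L=\sum_j\phi_jX^{(j)}$. As a quadratic form in $\bar x$, the
expression $\frac{d}{dt}x^{\T}Kx+\sum_j\phi_j(y^{(j)})^2$ vanishes on the
hyperplane $a(\partial)y=0$. It is therefore divisible by this linear
form. That is, for a real polynomial $b$ of degree at most $n$,
\begin{equation}
  (s+w)K(s,w)+\Phi(sw)=a(s)b(w)+b(s)a(w).
  \label{eq:kernel}
\end{equation}
Write $b=b_f+b_g$, where $b_f$ and $b_g$ have the parities of $f$ and
$g$. Put $\beta_1=b_g/f$ and $\beta_2=b_f/g$. The terms of odd total
degree in \eqref{eq:kernel} show that the part of $K(s,w)$ of even total
degree is
\begin{equation}
  f(s)f(w)\frac{\beta_1(s)+\beta_1(w)}{s+w}
  +g(s)g(w)\frac{\beta_2(s)+\beta_2(w)}{s+w}.
  \label{eq:even}
\end{equation}
At $w=-s$, \eqref{eq:kernel} reads $\Phi(-s^2)=2(-1)^n(fb_f-gb_g)$. By
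\eqref{eq:HB} and partial fractions in $s^2$,
\begin{align*}
  \beta_2-\beta_1
  &=\frac{(-1)^ns\,\Phi(-s^2)}{2\sigma\prod_{l=0}^{n-1}(s^2+\omega_l^2)}\\
  &=\frac{\phi_n}{2\sigma}s
    +\sum_{m=0}^{n-1}(-1)^{n-m}\frac{c_ms}{s^2+\omega_m^2}.
\end{align*}
The polynomials $f$ and $g$ are coprime, and $\beta_1$ is strictly proper.
Hence $\beta_1$ is the sum of $c_ms/(s^2+\omega_m^2)$ over odd $n-m$, and
$\beta_2$ is the sum over even $n-m$ plus $\phi_ns/(2\sigma)$. Substitute
these sums into \eqref{eq:even} and use
\[
  \frac{s}{s^2+\omega^2}+\frac{w}{w^2+\omega^2}
  =\frac{(s+w)(sw+\omega^2)}{(s^2+\omega^2)(w^2+\omega^2)}
\]
to obtain \eqref{eq:frequency}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bode}]
The coefficients of $f$ and $g$ are posynomials in
$(\sigma,\omega_1,\ldots,\omega_{n-1})$, so each $k_j$ is convex. After
cancellation, each fraction multiplying $c_m$ in \eqref{eq:frequency}
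is a polynomial whose coefficients are also posynomials.

Suppose that $\Phi$ has a convex Bode plot. The function
\[
  -\log(e^{\xi}-e^{\xi'})=-\xi-\log(1-e^{\xi'-\xi})
\]
is convex on $\xi>\xi'$. Thus each $c_m$ is log-convex in the frequency
coordinates, or identically zero. Products of log-convex functions are
log-convex and hence convex. Since $\phi_n=M_{nn}\geq0$,
Lemma~\ref{lem:frequency} shows that each $X_{jj}$ is convex. So is $J$
when $W$ is diagonal.

Conversely, suppose that $X_{n-1,n-1}$ is convex. By
Lemma~\ref{lem:frequency},
\[
  (X+L)_{n-1,n-1}=\frac{\phi_n\sigma}{2}+\sum_{n-m\text{ odd}}c_m.
\]
For $\tau>0$, restrict this function to the affine plane given by
$\sigma=\tau e^{\eta}$ and $\omega_m^2=(1+m\tau)e^{\xi}$ for $m\geq1$.
Multiply by $\tau^{n-1}$ and let $\tau\to0$. The term $c_0=O(1/\tau)$
occurs only when $n\geq3$, and so it disappears. The limit is a positive
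multiple of
\[
  \psi(\xi)e^{-\eta},\qquad \psi(\xi):=\Phi(e^\xi)e^{-(n-1)\xi},
\]
and it is convex in $(\xi,\eta)$. Its Hessian determinant gives
$\psi\psi''\geq(\psi')^2$. Since $M\succeq0$ is nonzero, $\psi$ is
nonnegative and has finitely many zeros. Between them $\log\psi$ is
convex. A convex function cannot tend to $-\infty$ at a finite endpoint,
so there are no zeros. Hence $\Phi$ has a convex Bode plot.

The last assertion follows because the frequency coordinates are a
homeomorphism onto a convex set.
\end{proof}

\begin{example}
For $\Phi>0$ on $(0,\infty)$, the Bode plot is convex exactly when
\[
  \sum_{i<j}(j-i)^2\phi_i\phi_jz^{i+j}\geq0\qquad\text{for all }z>0.
\]
For the integrand $(\ddot y+2\zeta\dot y+y)^2$, this means
$|\zeta|\geq1/\sqrt2$, which is the sector of Remark~\ref{rem:scope}.
In higher degree the condition is weaker than that in \eqref{eq:signs}.
For $\Phi(z)=1+z-z^2+z^3+z^4$, the sum equals
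$z(1-4z+8z^2)+20z^4+z^5(8-4z+z^2)$, which is positive.
\end{example}

\section{Initial states of mixed sign}
\label{sec:hardness}

When $W$ has negative entries, the term $d_0^{\T}Wd_0$ arising from
\eqref{eq:formula} can vanish. A small bound on $k_0$ then pushes the
Hurwitz polynomial $d_0$ toward an arbitrary affine family. Finding a
Hurwitz member of such a family was shown to be NP-hard by
\citet{Lofberg}; see also \citet{Liu}. From these works we take the idea
of encoding discrete choices in cubic Hurwitz inequalities. We need a
quantitative gap, and obtain it from two known facts.

\begin{proposition}
\label{prop:ratios}
Let $q=\sum q_is^i$ be real and monic, of degree at least three, and let
$i$ range over $0,\ldots,\deg q-3$.
\begin{enumerate}
\item[(a)] If $q$ is Hurwitz, its coefficients are positive and
$q_iq_{i+3}\leq q_{i+1}q_{i+2}$ for all $i$ \citep{Asner}.
\item[(b)] If its coefficients are positive and
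$q_iq_{i+3}\leq\frac14q_{i+1}q_{i+2}$ for all $i$, then $q$ is Hurwitz
\citep{Lipatov,Katkova}.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from the NP-complete problem \textsc{Partition} \citep{Garey}.
Given positive integers $\mu_0,\ldots,\mu_{\ell-1}$, it asks whether
$\sum_j\epsilon_j\mu_j=0$ for some signs $\epsilon_j=\pm1$.

Let $\delta$ be the largest power of two with
$16\delta\sum_j\mu_j\leq1$. Put $\eta=\delta/4$ and $n=4\ell+1$. Define
$\alpha_{4\ell}=\alpha_{4\ell-1}=\alpha_{4\ell-2}=1$ and, for
$0\leq i\leq4\ell-3$,
\[
  \frac{\alpha_i\alpha_{i+3}}{\alpha_{i+1}\alpha_{i+2}}=
  \begin{cases}
    1/\delta,&\text{if $4$ divides $i$},\\
    \eta^2/4,&\text{otherwise}.
  \end{cases}
\]
The left-hand side is the quotient of $\alpha_i/\alpha_{i+2}$ by
$\alpha_{i+1}/\alpha_{i+3}$. Hence the $\alpha_i$ are powers of two with
$|\log\alpha_i|=O(\ell^2\log(1/\delta))$. Write a polynomial of degree at
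most $4\ell$ as $q=\sum_i\alpha_iv_is^i$. Define $W\succeq0$ by letting
$q^{\T}Wq$ be the sum of the squares of the linear forms
\begin{equation}
  \begin{gathered}
    v_{4j+1}-v_{4\ell},\qquad v_{4j+2}-v_{4\ell},\\
    v_{4j}+v_{4j+3}-v_{4\ell}\qquad(0\leq j<\ell),\\
    \textstyle\sum_j\mu_j(v_{4j}-v_{4j+3}).
  \end{gathered}
  \label{eq:forms}
\end{equation}
Then $W_{n-1,n-1}=3\ell>0$, and $v_{4\ell}=1$ when $q$ is monic of degree
$4\ell$.

For a sign vector $\epsilon$, define $q_\epsilon$ by taking
$(v_{4j},v_{4j+3})=(1-\eta,\eta)$ if $\epsilon_j=1$, the reversed pair if
$\epsilon_j=-1$, and all other $v_i=1$. The ratio
$q_iq_{i+3}/(q_{i+1}q_{i+2})$ is at most $\eta/\delta=1/4$ when $4$
divides $i$. Otherwise it is at most $(\eta^2/4)/\eta^2=1/4$. By
Proposition~\ref{prop:ratios}(b), $q_\epsilon$ is Hurwitz. If $\epsilon$ is
a partition, then $q_\epsilon^{\T}Wq_\epsilon=0$.

Next, let $q$ be monic and Hurwitz of degree $4\ell$, with
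$q^{\T}Wq<\delta^2$. Each form in \eqref{eq:forms} is then smaller than
$\delta$ in modulus. By Proposition~\ref{prop:ratios}(a),
\[
  v_{4j}v_{4j+3}\leq\delta\,v_{4j+1}v_{4j+2}\leq\delta(1+\delta)^2.
\]
Both factors on the left are positive, and the larger is at least
$(1-\delta)/2$. Since $\delta\leq1/16$, the smaller is at most $3\delta$.
Thus $v_{4j}-v_{4j+3}$ is within $7\delta$ of a sign $\epsilon_j$, and
\[
  \Bigl|\sum_j\epsilon_j\mu_j\Bigr|\leq\delta+7\delta\sum_j\mu_j<1.
\]
So $\epsilon$ is a partition. If no partition exists, therefore,
$q^{\T}Wq\geq\delta^2$ for every monic Hurwitz $q$ of degree $4\ell$.

We now turn to the control problem, in which $k_j=a_j$. By
\eqref{eq:formula},
\[
  J=\nu_0\,d_0^{\T}Wd_0+J_+,\qquad
  J_+:=\sum_{m=1}^{n-1}\nu_m\,d_m^{\T}Wd_m.
\]
Here $d_0$ is an arbitrary monic Hurwitz polynomial of degree $4\ell$,
with Routh parameters $r_2,\ldots,r_n$. The number $J_+$ does not depend
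on $r_1$. By \eqref{eq:inverse} and \eqref{eq:routh}, it is computable in
polynomial time from $d_0$ and $W$. The polynomials $q_\epsilon$ have
uniformly polynomial bit length. Hence there is a fixed integer
polynomial $P$ such that
\[
  J_+\leq\gamma:=2^{P(\text{input length})}
\]
whenever $d_0=q_\epsilon$. Set
\[
  \bar k_j=\alpha_{j-1}+1\quad(1\leq j\leq n-1),\qquad
  \bar k_0=\frac{\delta^2}{4C\gamma\bar k_1}.
\]
All these data are computable in polynomial time.

If $\epsilon$ is a partition, take $d_0=q_\epsilon$. For small $r_1>0$, the
Hurwitz polynomial $a=sd_0+r_1d_1$ satisfies the gain bounds, and
$J=J_+\leq\gamma$.

Suppose that there is no partition. At $s=0$, \eqref{eq:routh} gives
$d_{m-1}(0)d_m(0)=r_{m+1}d_m(0)d_{m+1}(0)$. Hence
$r_1\cdots r_n=a_0d_0(0)\leq a_0a_1$. Every feasible gain thus satisfies
\[
  J\geq\nu_0\delta^2\geq\frac{\delta^2}{2\bar k_0\bar k_1}=2C\gamma,
\]
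which completes the reduction.
\end{proof}

\section{Convexity beyond companion coordinates}
\label{sec:physical}

The sign conditions refer to companion coordinates. For the following
plants they hold for the usual LQR data in the original coordinates,
and norm bounds on the gain are allowed. The class contains integrator
chains, the linearized inverted pendulum $\ddot y=y+u$, and cascades of
unstable first-order stages with positive couplings.

\begin{corollary}
\label{cor:chain}
Let $G\geq0$ be tridiagonal of order $n\geq2$ with a positive
superdiagonal, and let $e_n$ be the last unit vector. Consider
\[
  \dot z=Gz+e_nu,\qquad u=-\kappa^{\T}z.
\]
Let $J$ be the expected integral of $z^{\T}Qz+\rho u^2$, where $Q\succeq0$
is diagonal, $\rho\geq0$, and $\mathbb{E}\,z(0)z(0)^{\T}\geq0$. Then $J$ and
every $\ell_q$ norm of $\kappa$, $1\leq q\leq\infty$, are convex in
$\log r$. Consequently, over the stabilizing gains, every local minimizer
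of $J$ subject to $\|\kappa\|_q\leq\gamma$ is global. The same holds for
$J+\tau\|\kappa\|_q$ with $\tau\geq0$.
\end{corollary}

\begin{proof}
Index $z$ from one. Let $c=e_1/\prod_iG_{i,i+1}$ and $y=c^{\T}z$. Let
$\pi_i$ be the characteristic polynomial of the leading $i\times i$ block
of $G$, with $\pi_0=1$. Its zeros are real because
$G_{i,i+1}G_{i+1,i}\geq0$. The three-term recurrence for the $\pi_i$ shows
that $z_{i+1}$ is a constant multiple of $\pi_i(\partial)y$ and that
$u=\pi_n(\partial)y$. By Remark~\ref{rem:scope}, $\Phi$ has nonnegative
coefficients.

Moreover, $y^{(j)}=c^{\T}G^jz$ for $j<n$. Thus $x=Sz$ with $S\geq0$
invertible, and $W=S\,\mathbb{E}[z(0)z(0)^{\T}]S^{\T}\geq0$. The
specification is positive, so $J$ is convex in $\log r$. Finally,
$y^{(n)}=c^{\T}G^nz+u$ gives Ackermann's formula
$\kappa^{\T}=c^{\T}a(G)$. Each entry of $\kappa$ is therefore a posynomial.
An $\ell_q$ norm is convex and nondecreasing on the nonnegative orthant,
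so $\|\kappa\|_q$ is convex in $\log r$.
\end{proof}

The same argument reaches some dynamic output-feedback problems.

\begin{corollary}
\label{cor:output}
Let $p$ be monic of degree $\ell\geq1$, with real zeros and with all
lower coefficients nonpositive. Control the plant $1/p$ by
$-\beta/\alpha$, where $\alpha$ is monic of degree $\ell$ and
$\deg\beta<\ell$. The stabilizing pairs $(\alpha,\beta)$ are parametrized by
the Routh parameters of $a=p\alpha+\beta$. The coefficients of $\alpha$ and
$\beta$ are posynomials. So, up to additive constants, are the squared
$H_2$ norms of the closed-loop maps
\[
  \alpha/a,\qquad \beta/a,\qquad p\beta/a.
\]
Hence minimizing a nonnegative combination of these squared norms, with
bounds on the moduli of the controller coefficients, is a geometric
program.
\end{corollary}

\begin{proof}
Division by $p$ is a bijection between monic polynomials $a$ of degree
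$n=2\ell$ and pairs $(\alpha,\beta)$. Since $s^\ell-p$ has nonnegative
coefficients, so do the quotient and remainder of each power of $s$.
This proves the assertion about the coefficients.

For the same reason, $1/p=\sum_{i\geq0}c_is^{-i-1}$ with $c_i\geq0$. Let $y$
be the impulse response of $\alpha/a$. Because
\[
  \frac{\alpha}{a}-\frac1p=-\frac{\beta}{pa}=O(s^{-n-1}),
\]
its initial state is $c=(c_0,\ldots,c_{n-1})^{\T}\geq0$ for every
controller. On $t>0$, the functions $p(\partial)y$ and $p(\partial)^2y$ have
Laplace transforms $-\beta/a$ and $-p\beta/a$. The three squared norms are
thus the costs with $W=cc^{\T}$ and frequency weights $1$,
$|p(\ii\omega)|^2$ and $|p(\ii\omega)|^4$. These specifications are positive
by Remark~\ref{rem:scope}, and Theorem~\ref{thm:positive} applies.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For nonnegative diagonal forcing, the entries of a companion Lyapunov
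solution are posynomials in the Routh parameters. Single-input design
with upper bounds on the gains and any number of positive quadratic
specifications is therefore a geometric program. For diagonal
covariances, a convex Bode plot is the exact condition for convexity in
the frequency coordinates. Covariances with entries of both signs make
the problem NP-hard.

We have not determined the complexity of the problem when the covariance
is entrywise nonnegative and the weight has a nonconvex Bode plot, as
can happen for lightly damped plants with expensive control.
Theorem~\ref{thm:bode} excludes one convexification in that case, but
not all of them.

\end{document}
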